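\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\vote}{{\sf vote}}
\newcommand{\opt}{{\sf opt}}
\newcommand{\sgn}{{\sf sgn}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimizing over Popular Lotteries\\ with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

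\begin{document}
\maketitle

\begin{abstract}
Cs\'aji, Kir\'aly and Yokoi showed how to find a maximum-size popular matching when the agents on both sides have strict preferences and arbitrary matroid constraints. We replace size by an arbitrary linear utility. This problem is NP-hard for a single matching, so we allow one coin toss. In strongly polynomial time, we find two matchings whose uniform lottery is fractionally popular (it loses neither to a matching nor to a fractional challenger) and has maximum utility among all fractionally popular solutions. Both matchings have unpopularity factor at most two, and no coin is needed when the utility is the size. If the output may be fractional, the optimization result extends to non-bipartite graphs, with a half-integral optimum, and, in polynomial time, to hypergraphs with weighted voters. We also prove that testing ordinary popularity under matroid constraints is coNP-complete. This answers a question of the same authors, and shows that ordinary popularity cannot replace fractional popularity in our theorem unless P${}={}$NP.
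\end{abstract}

\section{Introduction}

A matching is \emph{popular} if no other matching beats it in a vote among the agents. In the marriage model with strict preferences, stable matchings are popular \cite{gardenfors}, but popular matchings can be larger. Huang and Kavitha \cite{HK13} gave a polynomial-time algorithm for finding a largest one, and Kavitha \cite{kavitha14} showed that one stable matching computation with two priority levels suffices.

These results were carried over to many-to-many markets by Brandl and Kavitha \cite{BK}, to laminar classifications by Nasre and Rawat \cite{NR}, and to weakly base orderable matroids by Kamiyama \cite{kamiyama}. Cs\'aji, Kir\'aly and Yokoi \cite{CKY} then proved that a maximum-size popular matching can be found in polynomial time under arbitrary matroid constraints. With Takazawa \cite{CKTY}, they later showed how to find a maximum-weight solution that is popular among the maximum-weight solutions. In that problem the weight takes priority, and the output may lose to a solution of smaller weight.

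If popularity takes priority and a linear utility is to be maximized subject to it, the problem is NP-hard already in the marriage model \cite{FKPZ}. A remedy is to allow lotteries, as introduced by Kavitha, Mestre and Nasre \cite{KMN}. Huang and Kavitha \cite{HK21} proved that, in the marriage model, some optimal popular lottery is uniform on two matchings. Faenza and Kavitha \cite{FK} showed how to find one matching of unpopularity factor at most two that is as good as every popular matching. With capacities, Kavitha and Makino \cite{KM} optimize over popular \emph{perfect} matchings, but we know of no counterpart of the theorem on lotteries, even for $b$-matchings. The linear programs of \cite{KMN,HK21} rely on the vote being a skew-symmetric bilinear function of the two matchings, which fails as soon as an agent has capacity two.

In this paper we extend the theorem of \cite{CKY} from size to every linear utility. We show that \emph{for two-sided strict preferences and arbitrary matroid constraints, a maximum-utility fractionally popular lottery can be found in strongly polynomial time, and it can be chosen uniform on two matchings} (Theorem~\ref{thm:two}). Each of the two has unpopularity factor at most two. When the utility is the size, they can be chosen equal, and we recover a maximum popular matching (Proposition~\ref{prop:size}). At the price of a fractional output, we can also drop two-sidedness (Theorem~\ref{thm:graph}), and allow voting weights and any number of agents per element (Theorem~\ref{thm:general}). Some relaxation is needed there, since integral popular matchings may not exist in non-bipartite graphs or with weighted voters, and deciding their existence is NP-hard \cite{FKPZ,GMSZ,HC}.

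Our substitute for bilinearity is the following property of the greedy algorithm. For a suitable random base, it bounds the expected vote from below by an affine function of the challenger, and this function vanishes at the mean of the random base. Here $\chi_A$ denotes the characteristic vector of $A$.

\begin{theorem}\label{thm:key}
Let $M$ be a matroid on $E$, let $\succ$ be a linear order on $E$, and let $z\in\R^E$. Draw $\theta$ uniformly from $[0,1)$. Let $A$ be the base found by the greedy algorithm when it scans the elements in decreasing order of $\fl{z(e)+\theta}$, breaking ties by $\succ$, and put $x=\Ex\chi_A$. Let $B$ be a base. For each outcome $A$, let $N_A$ be any perfect matching between $A\setminus B$ and $B\setminus A$ such that $A-u+v$ is a base for all $uv\in N_A$. Then
\[
\Ex\bigl[\,|\{uv\in N_A:u\succ v\}|-|\{uv\in N_A:u\prec v\}|\,\bigr]\ \ge\ \ip{2z-x}{\chi_B-x}.
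\]
\end{theorem}

We explain the word ``fractionally'' here informally, and define it in Section~\ref{sec:voting}. In a \emph{local lottery}, every agent has a distribution over its own independent sets, and agents that share an element agree on its probability. Every lottery over matchings gives a local lottery. A solution is fractionally popular if it loses in expectation to no local lottery, the votes being counted exactly as in \cite{CKY}. In the marriage model this is the usual popularity of mixed matchings. For general matroids it is more demanding. Thus our output has a stronger guarantee than popularity, but for a general utility it is not compared with every matching that is popular in the sense of \cite{CKY}.

This restriction is unavoidable unless P${}={}$NP. The authors of \cite{CKY} asked whether popularity of a given solution, or any of their three variants of it, can be tested in polynomial time. We prove that all four problems are coNP-complete (Theorem~\ref{thm:hard}).

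Several ingredients come from earlier work. Priority levels go back to \cite{kavitha14}. Doubling the instance and rounding with one random threshold follow the plan of \cite{HK21}, which builds on Teo and Sethuraman \cite{TS}. Optimizing over a lattice of solutions by a minimum cut is the method of Irving, Leather and Gusfield \cite{ILG}. The random base of Theorem~\ref{thm:key} is related to the cyclic decompositions of van den Heuvel and Thomass\'e \cite{HT}, which involve no preferences.

Sections~\ref{sec:levels} and~\ref{sec:voting} contain the preliminaries on ordered matroids and on voting. We prove Theorem~\ref{thm:key} in Section~\ref{sec:key}, and use it in Section~\ref{sec:balanced} to construct optimal local lotteries. Section~\ref{sec:algorithm} gives the algorithms and the main theorems, and Section~\ref{sec:hard} treats verification.

\section{Ordered matroids and level vectors}\label{sec:levels}

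We use standard matroid terminology \cite{schrijver}, and matroids are given by independence oracles. An \emph{ordered matroid} is a matroid together with a linear order $\succ$ on its ground set $E$. We put $\sgn(u,v)=1$ if $u\succ v$, and $\sgn(u,v)=-1$ if $v\succ u$.

An independent set $I$ \emph{dominates} an element $v\notin I$ if $I+v$ is dependent and $v$ is the worst element of its unique circuit. A \emph{kernel} of two ordered matroids on the same ground set is a common independent set that dominates every other element in at least one of them. Fleiner \cite{fleiner} proved that a kernel exists and can be found in polynomial time.

Fix an ordered matroid on $E$. For a \emph{level vector} $q\in\Z^E$, scan the elements in decreasing order of $q$, and within a level from best to worst. Let $G(q)$ be the resulting greedy base; it consists of the elements not spanned by those scanned before them. If $u\in G(q)$, $v\notin G(q)$ and $G(q)-u+v$ is a base, then $u$ is scanned before $v$, that is,
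\begin{equation}\label{eq:scan}
q(u)\ge q(v),\qquad\text{and}\qquad q(u)\ge q(v)+1\ \text{ if } v\succ u.
\end{equation}
Note that \eqref{eq:scan} implies
\begin{equation}\label{eq:sign}
\sgn(u,v)\ \ge\ 2q(v)-\bigl(2q(u)-1\bigr).
\end{equation}

\begin{lemma}\label{lem:step}
If $q'=q+\chi_L$ for some $L\subseteq E$, then $G(q')\setminus G(q)\subseteq L$ and $G(q)\setminus G(q')\subseteq E\setminus L$.
\end{lemma}
\begin{proof}
In passing from $q$ to $q'$, the set of elements scanned before $e$ can only shrink if $e\in L$, and can only grow if $e\notin L$.
\end{proof}

For $z\in\R^E$ and $\theta\in\R$, write $\fl{z+\theta}$ for the vector with entries $\fl{z(e)+\theta}$. If $\theta$ is uniform on $[0,1)$, its mean is $z$. Define
\[
X(z)=\Ex\,\chi_{G(\fl{z+\theta})},\qquad \Phi(z)=z-X(z).
\]
Then $X(q)=\chi_{G(q)}$ for integer $q$, and $\Phi(z)=\Ex\,\Phi(\fl{z+\theta})$.

A \emph{cell} is a simplex with integer vertices $q^0,q^1,\dots,q^{|E|}=q^0+\one$, where each $q^k-q^{k-1}$ is a standard unit vector. The cells form the standard triangulation of $\R^E$. If $z=\sum_k\lambda_kq^k$ is a convex combination of the vertices of a cell, then $\fl{z+\theta}=q^k$ with probability $\lambda_k$. Hence $X$ is affine on each cell and continuous, and it can be evaluated by $|E|+1$ runs of the greedy algorithm.

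\begin{lemma}\label{lem:phi}
The map $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] If $q\le q'$ are integer vectors, then $\Phi(q)\le\Phi(q')$.
\item[(b)] $\Phi(\fl{z+\theta})=\fl{\Phi(z)+\theta}$ for all $z\in\R^E$ and $\theta\in\R$.
\item[(c)] $\|\Phi(z)-\Phi(z')\|_2\le\|z-z'\|_2$ for all $z,z'\in\R^E$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}, the base $G(q+\chi_e)$ is either $G(q)$ or of the form $G(q)+e-f$. Accordingly, $\Phi(q+\chi_e)-\Phi(q)$ is $\chi_e$ or $\chi_f$. This proves (a).

We have $\Phi(q+\one)=\Phi(q)+\one$. So, for a fixed $e$, the function $h(\theta)=\Phi(\fl{z+\theta})(e)$ is integer-valued, nondecreasing and right-continuous, and $h(\theta+1)=h(\theta)+1$. Such a function equals $\fl{\alpha+\theta}$, where $\alpha=\int_0^1h=\Phi(z)(e)$. This proves (b).

On a cell, the vectors $\Phi(q^k)-\Phi(q^{k-1})$ are standard unit vectors with sum $\one$. The linear part of $\Phi$ on the cell is therefore a permutation matrix. Cutting the segment from $z$ to $z'$ along the cells gives (c).
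\end{proof}

\section{Voting and popularity of lotteries}\label{sec:voting}

\subsection{Voting in ordered matroids}

An \emph{instance} consists of a set $S$ of $n$ elements and a finite set of agents. Agent $j$ has an ordered matroid $M_j=(S_j,\cI_j,\succ_j)$ and a positive integer voting weight $w_j$, where $\bigcup_jS_j=S$. A set $I\subseteq S$ is a \emph{common independent set} if $I_j:=I\cap S_j$ belongs to $\cI_j$ for all $j$.

In a \emph{graph instance}, all weights are $1$ and each element belongs to exactly two agents. A graph instance is \emph{two-sided} if the agents are split into sides $1$ and $2$ so that each element has one agent on each side. Two-sided instances are the model of \cite{CKY}, whose two matroids are the direct sums over the sides.

Agent $j$ compares $A,B\in\cI_j$ by means of a \emph{pairing}, that is, a set $N$ of disjoint pairs $uv$ with $u\in A\setminus B$ and $v\in B\setminus A$. As in \cite{CKY}, the pairing is \emph{feasible for $(A,B)$} if
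\begin{enumerate}
\item[(P1)] $A-u+v\in\cI_j$ whenever $uv\in N$;
\item[(P2)] $A+v\in\cI_j$ for each unpaired $v\in B\setminus A$;
\item[(P3)] $B+u\in\cI_j$ for each unpaired $u\in A\setminus B$;
\item[(P4)] $|N|=\min\{|A\setminus B|,|B\setminus A|\}$.
\end{enumerate}
Each pair gives one vote to the set that contains its better element. Each unpaired element of the symmetric difference gives one vote to the set that contains it. The margin of $A$ is thus $\sum_{uv\in N}\sgn(u,v)+|A|-|B|$, and $\vote_j(A,B)$ denotes the minimum margin over the feasible pairings. We use the following result.

\begin{theorem}[Cs\'aji, Kir\'aly and Yokoi \cite{CKY}]\label{thm:CKY}
For all $A,B\in\cI_j$, a feasible pairing exists, and $\vote_j(A,B)+\vote_j(B,A)\le0$.
\end{theorem}

The inequality can be strict. In the uniform matroid of rank two on $1\succ2\succ3\succ4$, the two values for $A=\{1,3\}$ and $B=\{2,4\}$ are $0$ and $-2$.

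\subsection{Popularity of lotteries}

A \emph{local lottery} $P$ consists of a probability distribution $P_j$ on $\cI_j$ for each agent $j$, such that for each $e\in S$ the probability $x_P(e)=\Pr_{A\sim P_j}[e\in A]$ is the same for all agents $j$ of $e$. We call $x_P$ the \emph{marginal} of $P$. For $c\in\R^S$, the \emph{utility} of $P$ is $c(P)=\ip{c}{x_P}$. A distribution over common independent sets induces a local lottery, and so does a single common independent set. For local lotteries $P$ and $Q$, let
\[
\vote(P,Q)=\sum_jw_j\,\Ex\,\vote_j(A,B),
\]
where in the $j$th term $A\sim P_j$ and $B\sim Q_j$ are drawn independently.

In \cite{CKY}, a common independent set $I$ is called \emph{popular} if $\vote(I,J)\ge0$ for all common independent sets $J$, and \emph{defendable} if $\vote(J,I)\le0$ for all of them. We call a local lottery $P$ \emph{fractionally popular} if $\vote(P,Q)\ge0$ for all local lotteries $Q$, and \emph{fractionally defendable} if $\vote(Q,P)\le0$ for all of them. By Theorem~\ref{thm:CKY}, popularity implies defendability in both versions. Our outputs will have the stronger property, and we compare them with all solutions that have the weaker one. We therefore put
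\[
\opt(c)=\sup\{\,c(P): P\text{ is fractionally defendable}\,\}.
\]

\begin{remark}
If all agents of a two-sided instance have rank one, then a local lottery is determined by its marginal, which is a convex combination of matchings. Fractional popularity is then the popularity of mixed matchings studied in \cite{KMN,HK21}, and for a single matching it is ordinary popularity. In particular, maximizing $c$ over the fractionally popular common independent sets, without randomization, is NP-hard by \cite{FKPZ}.
\end{remark}

Finally, a common independent set $I$ of a two-sided instance has \emph{unpopularity factor at most two} if every common independent set $J$ receives at most twice as many votes as $I$, under every choice of feasible pairings for the pairs $(I_j,J_j)$.

\section{Proof of Theorem~\ref{thm:key}}\label{sec:key}

Put $q=\fl{z+\theta}$, so that $A=G(q)$, and let $y=2q-\chi_A$. By \eqref{eq:sign}, each $uv\in N_A$ satisfies $\sgn(u,v)\ge y(v)-y(u)$. Hence
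\[
\sum_{uv\in N_A}\sgn(u,v)\ \ge\ \ip{y}{\chi_B-\chi_A}.
\]
Since $\Ex y=2z-x$, the theorem follows from the next claim by taking expectations.

\begin{claim}
$\Ex\ip{y}{\chi_A}=\ip{\Ex y}{\Ex\chi_A}$.
\end{claim}
\begin{proof}
Let $\theta'$ be an independent copy of $\theta$, and define $q',A',y'$ from it. Then
\[
2\bigl(\Ex\ip{y}{\chi_A}-\ip{\Ex y}{\Ex\chi_A}\bigr)=\Ex\ip{y-y'}{\chi_A-\chi_{A'}}.
\]
We show that the inner product on the right is always zero. By symmetry, assume $\theta\ge\theta'$. Then $q=q'+\chi_L$ for some $L$. By Lemma~\ref{lem:step}, the set $L$ contains $A\setminus A'$ and is disjoint from $A'\setminus A$. As $|A|=|A'|$, we obtain
\[
\ip{y-y'}{\chi_A-\chi_{A'}}=2\ip{\chi_L}{\chi_A-\chi_{A'}}-\|\chi_A-\chi_{A'}\|_2^2=2|A\setminus A'|-2|A\setminus A'|=0.\qedhere
\]
\end{proof}

\section{Balanced vectors}\label{sec:balanced}

Consider an arbitrary instance and a utility vector $c$, scaled so that $\|c\|_\infty\le1$. We first turn independent sets into bases.

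Let $r_j$ be the rank of $M_j$. Let $E_j$ consist of a private copy $(e,j)$ of each $e\in S_j$, together with $r_j$ new elements called \emph{dummies}. When only agent $j$ is involved, we identify $(e,j)$ with $e$. Let $\hat M_j$ be the direct sum of $M_j$ and the free matroid on the dummies, truncated to rank $r_j$. Its bases are the members of $\cI_j$ filled up to size $r_j$ with dummies. We extend $\succ_j$ by placing the dummies last, in a fixed order. For $B\in\cI_j$, let $\hat B$ be the base obtained by adding the \emph{best} $r_j-|B|$ dummies.

Let $E$ be the disjoint union of the sets $E_j$. From now on, $G$, $X$ and $\Phi$ refer to $\bigoplus_j\hat M_j$. They act separately on the blocks $E_j$.

Partition $E$ into \emph{classes}: the copies of one element of $S$ form a class, and each dummy forms a class by itself. Define
\[
\ip{z}{z'}_w=\sum_jw_j\sum_{a\in E_j}z(a)z'(a).
\]
Let $\bar z$ be the orthogonal projection of $z$, for this inner product, onto the vectors that are constant on each class. Thus $\bar z(a)$ is the $w$-weighted mean of $z$ over the class of $a$.

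For a local lottery $P$, let $\hat x_P\in\R^E$ be the vector whose block $E_j$ is $\Ex_{B\sim P_j}\chi_{\hat B}$. It is constant on each class. For $z\in\R^E$, let $Q^z_j$ be the distribution of the set of non-dummy elements of $G(\fl{z+\theta})\cap E_j$. The family $Q^z=(Q^z_j)$ need not be a local lottery, but the formula for $\vote(Q^z,P)$ still makes sense.

\begin{lemma}\label{lem:linear}
For every $z\in\R^E$ and every local lottery $P$,
\[
\vote(Q^z,P)\ \ge\ \ip{2z-X(z)}{\hat x_P-X(z)}_w.
\]
\end{lemma}
\begin{proof}
Fix an agent $j$, a set $B\in\cI_j$ and a base $A\cup D$ of $\hat M_j$, where $D$ is its set of dummies. Let $D'$ be the set of dummies of $\hat B$, and let $N$ be a feasible pairing that attains $\vote_j(A,B)$. We extend $N$ to a perfect matching between $(A\cup D)\setminus\hat B$ and $\hat B\setminus(A\cup D)$.

We have $|D'|-|D|=|A|-|B|$. If $|A|\ge|B|$, then by (P4) the unpaired elements are $|A|-|B|$ elements of $A\setminus B$, and we pair them with dummies in $D'\setminus D$. Otherwise they are $|B|-|A|$ elements of $B\setminus A$, and we pair them with dummies in $D\setminus D'$. In both cases the signs of the new pairs add up to $|A|-|B|$. Equally many dummies remain in $D\setminus D'$ and in $D'\setminus D$, and we pair these arbitrarily. Such pairs have sign $-1$, because $D'$ consists of the best dummies.

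By (P1), (P2) and the definition of $\hat M_j$, exchanging any one pair in $A\cup D$ gives a base. The signs of all pairs add up to at most $\vote_j(A,B)$. So Theorem~\ref{thm:key}, applied to $\hat M_j$ and $\hat B$, shows that $\Ex_{A\sim Q^z_j}\vote_j(A,B)$ is at least $\ip{2z-X(z)}{\chi_{\hat B}-X(z)}$, where the vectors are restricted to $E_j$. Now average over $B\sim P_j$, multiply by $w_j$, and sum over $j$.
\end{proof}

Define $\gamma\in\R^E$ to be $0$ on the dummies and $c(e)/\sum_{j:\,e\in S_j}w_j$ on the copies of $e$. Then $\|\gamma\|_\infty\le1$ and $\ip{\gamma}{\hat x_P}_w=c(P)$. For $\varepsilon\in[0,1]$, we call $z\in\R^E$ \emph{$\varepsilon$-balanced} if
\[
X(z)=2\bar z-\varepsilon\gamma.
\]

\begin{lemma}\label{lem:balanced}
If $z$ is $\varepsilon$-balanced, then $Q^z$ is a local lottery. If $\varepsilon=0$, then $Q^z$ is fractionally popular. If $\varepsilon>0$, then $c(Q^z)\ge\opt(c)$.
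\end{lemma}
\begin{proof}
The vector $X(z)$ is constant on each class, so $Q^z$ is a local lottery, and $c(Q^z)=\ip{\gamma}{X(z)}_w$. Since $\hat x_P-X(z)$ is also constant on each class, we may replace $2z$ by $2\bar z$ in Lemma~\ref{lem:linear}. This gives
\[
\vote(Q^z,P)\ \ge\ \varepsilon\bigl(c(P)-c(Q^z)\bigr)
\]
for every local lottery $P$. For $\varepsilon=0$ this is fractional popularity. If $\varepsilon>0$ and $P$ is fractionally defendable, then the left side is at most $0$, so $c(P)\le c(Q^z)$.
\end{proof}

Put $K=3\sum_jw_j$. Let $Z$ be the box of vectors whose dummy entries lie in $[0,\frac12]$ and whose other entries lie in $[-1,K]$. For $z\in Z$, the dummies of each agent have nonnegative levels in $\fl{z+\theta}$ and form a base of its block. So no element of negative level is chosen, and
\begin{equation}\label{eq:low}
X(z)(a)\ \le\ \Pr[\,z(a)+\theta\ge0\,]\ \le\ 1+z(a)\qquad(z\in Z,\ a\in E).
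\end{equation}

\begin{lemma}\label{lem:exist}
For every $\varepsilon\in[0,1]$, the box $Z$ contains an $\varepsilon$-balanced vector. Moreover, it contains a $0$-balanced vector $z$ with $c(Q^z)=\opt(c)$.
\end{lemma}
\begin{proof}
Let $g(z)=2\overline{X(z)}-X(z)-2\bar z+\varepsilon\gamma$. By Brouwer's theorem, the map that sends $z\in Z$ to the point of $Z$ nearest to $z+g(z)$ has a fixed point $z$. Write $g=g(z)$. Then $g(a)>0$ only if $z(a)$ is at its upper bound, and $g(a)<0$ only if it is at its lower bound. We show that $g=0$.

For a dummy $d$ we have $g(d)=X(z)(d)-2z(d)$. This is nonnegative if $z(d)=0$ and nonpositive if $z(d)=\frac12$. Hence $g(d)=0$.

Now consider the class of copies of an element. If $z(a)=K$ for some $a$ in the class, then $\bar z(a)\ge2$ and $g(a)\le2-4+1<0$, which is impossible. So $g\le0$ on the class. Suppose that $g(a)<0$ for some $a$ in it. Then $z(a)=-1$, and $X(z)(a)=0$ by \eqref{eq:low}. Since $g+X(z)$ is constant on the class, $g$ is negative on the whole class. Therefore $z=-1$ and $X(z)=0$ on the whole class. But then $g(a)=2+\varepsilon\gamma(a)>0$, a contradiction.

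Thus $g=0$. It follows that $X(z)$ is constant on each class, so $\overline{X(z)}=X(z)$ and $z$ is $\varepsilon$-balanced.

For the second statement, take a convergent sequence of $\varepsilon$-balanced vectors in $Z$ with $\varepsilon\downarrow0$. By continuity and Lemma~\ref{lem:balanced}, the limit $z$ is $0$-balanced and $c(Q^z)\ge\opt(c)$. Equality holds because $Q^z$ is fractionally popular, and hence fractionally defendable.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

In the algorithmic statements, $c$ is assumed to be rational.

\subsection{Graph instances}

Consider a graph instance; then $|E|\le4n$. Let $\sigma$ be the permutation of coordinates that swaps the two copies of each element and fixes the dummies. Thus $2\bar z=z+\sigma z$. For $q\in\Z^E$, define
\[
\Psi(q)=-\sigma\Phi(q)=\sigma(\chi_{G(q)}-q),
\]
and let
\[
\Lambda=\{\,q\in\{-1,0,1\}^E:\ q(d)=0\text{ for all dummies }d,\ \ \Psi(\Psi(q))=q\,\}.
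\]
For $q\in\Lambda$, let $P^q_j$ choose the non-dummy part of $G(q)\cap E_j$ or that of $G(\Psi(q))\cap E_j$, each with probability $\frac12$. The algorithm has two steps.
\begin{enumerate}
\item Find $q\in\Lambda$ that maximizes $c(P^q)$.
\item Output $P^q$.
\end{enumerate}
Its correctness and its implementation rest on the following lemma, in which $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

\begin{lemma}\label{lem:lattice}
The following hold in every graph instance.
\begin{enumerate}
\item[(a)] For each $q\in\Lambda$, the family $P^q$ is a fractionally popular local lottery.
\item[(b)] Some $q\in\Lambda$ satisfies $c(P^q)=\opt(c)$.
\item[(c)] The set $\Lambda$ is closed under $\vee$ and $\wedge$, and the marginals $x^q=x_{P^q}$ satisfy $x^p+x^q=x^{p\vee q}+x^{p\wedge q}$.
\end{enumerate}
\end{lemma}

We derive the consequences first and prove the lemma afterwards.

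\begin{theorem}\label{thm:graph}
In a graph instance, a fractionally popular local lottery of utility $\opt(c)$ with a half-integral marginal can be found in strongly polynomial time, using $O(n^3)$ oracle calls and one minimum cut computation on $O(n)$ nodes.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lattice}(a) and (b), it suffices to implement Step~1. The map $\Psi$ reverses the order by Lemma~\ref{lem:phi}(a), and the coordinate sums of $q$ and $\Psi(q)$ add up to $\sum_jr_j$. Therefore
\begin{equation}\label{eq:F}
F=\Psi\circ\Psi\ \text{ preserves the order and the coordinate sum.}
\end{equation}

Let $\ell$ be $0$ on the dummies and $-1$ elsewhere, so that $\Lambda$ consists of the integer fixed points of $F$ in the box $[\ell,-\ell]$. Given an integer vector $p$ in this box, repeat the update $p\leftarrow p\vee F(p)$. By \eqref{eq:F}, the iterates stay below every fixed point that lies above the starting vector. If they leave the box, no member of $\Lambda$ lies above the starting vector. Otherwise $F(p)\le p$ after $O(n)$ updates, and then $F(p)=p$ by \eqref{eq:F}. So $O(n^2)$ oracle calls find the least member of $\Lambda$ above a given vector, if there is one.

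In this way we compute the least member $q_0$ of $\Lambda$. For each non-dummy $a$ and each $k\in\{0,1\}$, we also compute the least $q\in\Lambda$ with $q(a)\ge k$, if it exists. Let $\cJ$ be the set of vectors other than $q_0$ that we obtain; then $|\cJ|\le4n$. Each $q\in\Lambda$ is the join of $q_0$ and the members of $\cJ$ below $q$. Each member of $\cJ$ is join-irreducible, because $(p\vee q)(a)\ge k$ implies $p(a)\ge k$ or $q(a)\ge k$. Hence $\cJ$ is the set of join-irreducible elements of the distributive lattice $\Lambda$. By Birkhoff's representation theorem, $q\mapsto\{h\in\cJ:h\le q\}$ is an isomorphism from $\Lambda$ onto the lattice of down-sets of $\cJ$.

For $h\in\cJ$, let $h^-$ be the join of $q_0$ and the members of $\cJ$ strictly below $h$. Removing maximal elements from a down-set one at a time, and using Lemma~\ref{lem:lattice}(c), we get
\begin{equation}\label{eq:affine}
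x^q=x^{q_0}+\sum_{h\in\cJ:\ h\le q}\bigl(x^h-x^{h^-}\bigr).
\end{equation}
Step~1 therefore asks for a maximum-weight down-set of $\cJ$, which is a minimum cut problem \cite{picard}.
\end{proof}

\begin{corollary}\label{cor:polytope}
In a graph instance, the marginals of the fractionally popular local lotteries and those of the fractionally defendable ones form the same half-integral polytope. It is an affine image of the order polytope of a poset with at most $4n$ elements. In particular, fractional popularity of a common independent set can be tested in polynomial time.
\end{corollary}
\begin{proof}
Let $\Pi$ be the convex hull of $\{x^q:q\in\Lambda\}$. Mixtures of fractionally popular local lotteries are fractionally popular, so each point of $\Pi$ is the marginal of one. Lemma~\ref{lem:lattice}(b) holds for every $c$, so no hyperplane strictly separates a fractionally defendable marginal from $\Pi$. This proves the first statement, and \eqref{eq:affine} gives the second. The only local lottery with marginal $\chi_I$ is $I$ itself, so the test amounts to checking $\chi_I\in\Pi$ by linear programming.
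\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:lattice}]
(a) Let $q\in\Lambda$, and put $q'=\Psi(q)$, $A=G(q)$ and $A'=G(q')$. Since also $q=\Psi(q')$, we have
\begin{equation}\label{eq:pair}
\chi_A=q+\sigma q',\qquad \chi_{A'}=q'+\sigma q=\sigma\chi_A.
\end{equation}
Thus $\chi_A+\chi_{A'}$ is fixed by $\sigma$, which means that $P^q$ is a local lottery. Put $y=2q-\chi_A$ and $y'=2q'-\chi_{A'}$. Then $y+\sigma y'=0$ by \eqref{eq:pair}. Let $Q$ be any local lottery. We apply Lemma~\ref{lem:linear} with $z=q$ and with $z=q'$, and use $\sigma\hat x_Q=\hat x_Q$, to obtain
\[
2\,\vote(P^q,Q)\ \ge\ \ip{y}{\hat x_Q-\chi_A}+\ip{y'}{\hat x_Q-\chi_{A'}}=\ip{y+\sigma y'}{\hat x_Q-\chi_A}=0.
\]

(b) By Lemma~\ref{lem:exist}, there is $z\in Z$ with $X(z)=z+\sigma z$ and $c(Q^z)=\opt(c)$. By \eqref{eq:low} we have $\sigma z=X(z)-z\le\one$, so all entries of $z$ lie in $[-1,1]$. Write $q_\theta=\fl{z+\theta}$. For all but finitely many $\theta\in(0,1)$, no entry of $z+\theta\one$ or $z-\theta\one$ is an integer. For such $\theta$, Lemma~\ref{lem:phi}(b) and $\Phi(z)=-\sigma z$ give
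\[
\Psi(q_\theta)=-\sigma\fl{-\sigma z+\theta}=-\fl{-z+\theta}=\fl{z+(1-\theta)}=q_{1-\theta},
\]
and likewise $\Psi(q_{1-\theta})=q_\theta$. If moreover $\theta<\frac12$, then $q_\theta$ vanishes on the dummies, so $q_\theta\in\Lambda$. Grouping $\theta$ with $1-\theta$ shows that $Q^z$ is the average of $P^{q_\theta}$ over $\theta\in(0,\frac12)$. Hence $c(P^{q_\theta})\ge\opt(c)$ for some such $\theta$, and equality holds by (a).

(c) If $p$ and $q$ are integer fixed points of $F$, then $F(p\vee q)\ge p\vee q$ and $F(p\wedge q)\le p\wedge q$ by \eqref{eq:F}. Comparing coordinate sums shows that both are equalities. So the integer fixed points form a lattice under $\vee$ and $\wedge$, and so does $\Lambda$. On the lattice of all integer fixed points, $\Psi$ is an order-reversing involution, and therefore it interchanges $\vee$ and $\wedge$. It follows that $\Psi(p)+\Psi(q)=\Psi(p\vee q)+\Psi(p\wedge q)$. The same identity then holds for $\chi_{G(q)}=q+\sigma\Psi(q)$. By \eqref{eq:pair}, $x^q$ is a linear function of $\chi_{G(q)}$.
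\end{proof}

\subsection{Two-sided instances}

With two sides, the agents can all use the same coin. This gives our main result.

\begin{theorem}\label{thm:two}
Given a two-sided instance with arbitrary matroids and a utility vector $c$, one can find in strongly polynomial time two common independent sets $I$ and $I'$ with the following properties.
\begin{enumerate}
\item[(a)] The uniform lottery on $I$ and $I'$ is fractionally popular, and it has maximum utility among all fractionally defendable local lotteries.
\item[(b)] Both $I$ and $I'$ have unpopularity factor at most two, and at least one of them has utility at least $\opt(c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q$ be the vector found in Step~1, and let $q',A,A'$ be as in \eqref{eq:pair}. Write $e_1$ and $e_2$ for the copies of $e\in S$ on sides $1$ and $2$. Since $\chi_{A'}=\sigma\chi_A$, we can define
\[
I=\{e:e_1\in A\}=\{e:e_2\in A'\},\qquad I'=\{e:e_1\in A'\}=\{e:e_2\in A\}.
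\]
These are common independent sets, and their uniform lottery induces $P^q$. This proves (a) and the statement on utility in (b).

We bound the unpopularity factor of $I$; for $I'$, interchange the sides. Put $p_1(e)=q(e_1)$ and $p_2(e)=q'(e_2)$. By \eqref{eq:pair} we have $p_1+p_2=\chi_I$, and each dummy $d$ satisfies $q(d)=0$ and $q'(d)=\chi_{A'}(d)$.

An agent that holds an element $u\in I$ has an unused dummy, which can replace $u$. So $p_1(u),p_2(u)\ge0$ by \eqref{eq:scan}. If $v\in S_j\setminus I$ and $I_j+v\in\cI_j$, then agent $j$ uses a dummy, which $v$ can replace. As $v$ is preferred to the dummy, \eqref{eq:scan} gives $p_1(v)\le-1$ if $j$ is on side $1$, and $p_2(v)\le0$ if $j$ is on side $2$.

Fix a common independent set $J$ and feasible pairings. Give score $2$ to each vote for $I$ and score $-1$ to each vote for $J$. For $u\in I\setminus J$ and $v\in J\setminus I$, the preceding paragraph and \eqref{eq:scan} give these lower bounds:
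\begin{itemize}
\item a pair $uv$ on side $i$ scores at least $2-3p_i(u)+3p_i(v)$;
\item an unpaired $u$ on side $i$ scores at least $2-3p_i(u)$;
\item an unpaired $v$ scores at least $3p_1(v)+2$ on side $1$, and at least $3p_2(v)-1$ on side $2$.
\end{itemize}
Let $m_i$ be the number of elements of $J\setminus I$ that are unpaired on side $i$. Since $p_1+p_2=\chi_I$, the total score is at least $|I\setminus J|+2m_1-m_2$. This is nonnegative, because $m_2\le|J\setminus I|\le|I\setminus J|+m_1$.
\end{proof}

For the size, no coin is needed. To show this, we sharpen the analysis of the algorithm of \cite{kamiyama,CKY}. That algorithm replaces each element by two parallel copies, with level pairs $(1,0)$ and $(0,1)$. Side $i$ orders the copies first by decreasing $i$th level and then by the original preferences. The output is the projection to $S$ of a kernel of this instance.

\begin{proposition}\label{prop:size}
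In a two-sided instance, let $I$ be the output just described. For every local lottery $Q$,
\[
\vote(I,Q)\ \ge\ \sum_j\Ex_{B\sim Q_j}\max\{0,|B|-|I_j|\}.
\]
Hence $I$ is fractionally popular. No defendable common independent set, and no outcome of positive probability in a fractionally defendable local lottery, gives an agent more elements than $I$ does. In particular, $I$ is a maximum popular common independent set, and for $c=\one$ we can take $I'=I$ in Theorem~\ref{thm:two}.
\end{proposition}
\begin{proof}
For $u\in I$, let $p_i(u)$ be the $i$th level of its copy in the kernel. For $v\notin I$, let $p_i(v)$ be the largest $i$th level of a copy of $v$ that is dominated on side $i$, or $-1$ if there is none. Each copy of $v$ is dominated on some side, so if one of $p_1(v),p_2(v)$ is $-1$, the other is $1$. Put $y_i=2p_i-\chi_I$. Then $y_1+y_2$ is zero on $I$ and nonnegative outside $I$.

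Consider an agent $j$ on side $i$ and a feasible pairing for $(I_j,B)$. Each pair $uv$ satisfies \eqref{eq:scan} with $p_i$ in place of $q$: this follows from domination if $p_i(v)\ge0$, and from $p_i(u)\ge0$ otherwise. So the pair contributes at least $y_i(v)-y_i(u)$ to the margin. An unpaired $u\in I_j\setminus B$ contributes $1\ge-y_i(u)$. An unpaired $v\in B\setminus I_j$ has $p_i(v)=-1$ by (P2), and contributes $-1=y_i(v)+1$. Thus
\[
\vote_j(I_j,B)\ge\ip{y_i}{\chi_B-\chi_{I_j}}+\max\{0,|B|-|I_j|\}.
\]
Take expectations, sum over $j$, and use $\ip{y_1+y_2}{x_Q-\chi_I}\ge0$. This proves the inequality. The other statements follow, because $\vote(I,Q)\le0$ if $Q$ is a defendable set or a fractionally defendable local lottery.
\end{proof}

\subsection{General instances}

For arbitrary instances we compute a balanced vector directly. The use of the ellipsoid method for fixed points of nonexpansive maps is a known technique; see \cite{HKS}.

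\begin{theorem}\label{thm:general}
In every instance, with voting weights given in binary and any number of agents per element, a fractionally popular local lottery of utility $\opt(c)$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $Z^+$ be the box $Z$ enlarged by $1$ in every direction. We only consider cells that meet $Z^+$. These cells, and the affine maps that $X$ induces on them, have descriptions of polynomial size.

\begin{claim}\label{cl:cell}
Given a rational $\varepsilon\in[0,1]$, one can find in polynomial time a cell that contains an $\varepsilon$-balanced vector.
\end{claim}
\begin{proof}
The map $\rho(z)=z-2\bar z$ is a linear involution that preserves the norm $\|\cdot\|_w$, and $\rho(\gamma)=-\gamma$. Put $H(z)=\rho(\Phi(z))+\varepsilon\gamma$. The equation $H(z)=z$ is equivalent to $\Phi(z)=z-2\bar z+\varepsilon\gamma$, that is, to $z$ being $\varepsilon$-balanced. So $H$ has a fixed point $z^*\in Z$ by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:phi}(c), applied to each block, $H$ is nonexpansive for $\|\cdot\|_w$.

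The minimum of $\|H(z)-z\|_\infty$ over a cell is the value of a linear program of polynomial size. Hence we can compute $\delta\in(0,1)$, of polynomial encoding length, such that for every cell this minimum is either $0$ or larger than $\delta$. It suffices to find $z\in Z^+$ with $\|H(z)-z\|_w\le\delta$ and to return a cell containing $z$.

Let $h=H(z)-z$. From $\|z+h-z^*\|_w\le\|z-z^*\|_w$ we get $\ip{h}{z^*-z}_w\ge\frac12\|h\|_w^2$. If $\|h\|_w>\delta$, then the halfspace $\{u:\ip{h}{u-z}_w\ge0\}$ contains the $\|\cdot\|_w$-ball of radius $\delta/2$ around $z^*$. This ball lies in $Z^+$. Run the central-cut ellipsoid method \cite{GLS} with these halfspaces, using a facet of $Z^+$ when the center lies outside $Z^+$. Every ellipsoid contains the ball. By the volume bound, a center $z\in Z^+$ with $\|h\|_w\le\delta$ is reached in polynomial time.
\end{proof}

For a cell $C$, consider the polytope
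\[
R_C=\{\,(z,t)\in C\times[0,1]:\ z\text{ is $t$-balanced}\,\}.
\]
The utility $c(Q^z)=\ip{\gamma}{X(z)}_w$ is affine on $R_C$, and its absolute value is at most $n$. We can compute an integer $\Delta$ of polynomial encoding length such that, at each vertex of each $R_C$, both $t$ and the utility are fractions with denominator at most $\Delta$. By Lemmas~\ref{lem:balanced} and~\ref{lem:exist}, $\opt(c)$ is the maximum utility on the face $t=0$ of some $R_C$. So it is such a fraction as well.

Apply Claim~\ref{cl:cell} with $\varepsilon=1/(4n\Delta^3)$. Let $C$ be the cell found, and let $z_\varepsilon\in C$ be $\varepsilon$-balanced. Write $(z_\varepsilon,\varepsilon)$ as a convex combination of vertices of $R_C$. The vertices with $t>0$ have total coefficient at most $\varepsilon\Delta<1$. Hence some vertex with $t=0$ has utility at least
\[
c(Q^{z_\varepsilon})-2n\varepsilon\Delta\ \ge\ \opt(c)-\frac1{2\Delta^2}.
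\]
Its utility is at most $\opt(c)$, and distinct fractions with denominators at most $\Delta$ differ by at least $1/\Delta^2$. So its utility equals $\opt(c)$. We maximize the utility over the face $t=0$ of $R_C$ by linear programming, and output $Q^z$ for an optimal $z$. It is fractionally popular by Lemma~\ref{lem:balanced}.
\end{proof}

\section{Verification of popularity}\label{sec:hard}

Corollary~\ref{cor:polytope} shows that fractional popularity is easy to test. We now show that the notions of \cite{CKY} are not.

Besides popularity and defendability, that paper defines \emph{super popularity} and \emph{weak defendability} for two-sided instances. The definitions are the same as before, except that each side votes as one agent, with the direct sum of its matroids and a linear extension of their orders, and pairings need only satisfy (P1) and (P2). It is shown in \cite{CKY} that
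\[
\text{super popular}\ \Rightarrow\ \text{popular}\ \Rightarrow\ \text{defendable}\ \Rightarrow\ \text{weakly defendable}.
\]

\begin{theorem}\label{thm:hard}
For each of these four properties, it is coNP-complete to decide whether a given common independent set of a two-sided instance has it. This holds even if all agents on side $2$ have rank one, and all agents on side $1$ have graphic matroids of rank at most two.
\end{theorem}
\begin{proof}
For a given challenger, each minimum over pairings is a minimum-weight bipartite matching problem in which prescribed vertices must be covered. So the four problems are in coNP.

We reduce from \textsc{3-sat}. Given a formula with $s$ variables and $t$ clauses, we build a digraph with \emph{junctions} $b_0,b_1,\dots,b_{s+t}$.
\begin{itemize}
\item For the $i$th variable there are two directed paths from $b_{i-1}$ to $b_i$, one for each truth value. The path of a value has one inner node $u_o$ for each occurrence $o$ of a literal that this value makes false.
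\item For the $k$th clause and each literal occurrence $o$ in it, there is a directed path from $b_{s+k-1}$ to $b_{s+k}$ with a single inner node $u'_o$.
\item A \emph{return arc} leads from $b_{s+t}$ to $b_0$.
\end{itemize}
Let $v_o$ and $v'_o$ be the arcs leaving $u_o$ and $u'_o$. The formula is satisfiable if and only if some directed cycle contains at most one of $v_o,v'_o$ for each $o$. We call such a cycle \emph{good}.

The set $S$ consists of all nodes and all arcs, and $I$ is the set of nodes. The agents are as follows, with unspecified preferences chosen arbitrarily.
\begin{itemize}
\item On side $2$, each node forms a uniform matroid of rank one with the arcs entering it. The node is ranked first, except that the return arc is preferred to $b_0$.
\item On side $1$, each junction forms a uniform matroid of rank one with the arcs leaving it. The junction is ranked last.
\item On side $1$, each occurrence $o$ has an agent with the order $v_o\succ u_o\succ v'_o\succ u'_o$. Its bases are all pairs of these four elements except $\{v_o,v'_o\}$. This is the graphic matroid of a triangle with one doubled edge.
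\end{itemize}
The set $I$ is a base on both sides. We will use the following observation. When the first set of a comparison is a base, (P1) and (P2) force every new element of the second set to be paired with an element of the same agent.

\begin{claim}
If there is a good cycle, then $I$ is not weakly defendable.
\end{claim}
\begin{proof}
Obtain $J$ from $I$ by replacing the nodes of the cycle by its arcs. Each agent exchanges at most one element, and $J$ is a base on both sides. So the pairings for $(J,I)$ are unique. On side $1$, each arc of the cycle beats its tail. On side $2$, each arc loses to its head, except that the return arc wins. The total margin of $J$ is $2$.
\end{proof}

\begin{claim}
If $I$ is not super popular, then there is a good cycle.
\end{claim}
\begin{proof}
Take a common independent set $J$ and pairings for $(I,J)$ under which $I$ has negative total margin. On side $2$, every arc in $J$ is paired with its head. On side $1$ it is paired with its tail, except that $v_o$ may be paired with $u'_o$, and $v'_o$ may be paired with $u_o$. The two signs of an arc add up to $-2$ for the return arc, to $2$ for an arc $v'_o$ paired with $u_o$, and to $0$ in all other cases. The total margin is the sum of these numbers plus $2(|I|-|J|)$, and $|I|\ge|J|$. Therefore $J$ contains the return arc, $|J|=|I|$, and no $v'_o$ is paired with $u_o$.

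Both pairings are now perfect. Sending each node of $I\setminus J$ to the head of its partner on side $1$ thus defines a permutation of $I\setminus J$, and $b_0\in I\setminus J$. Follow the orbit of $b_0$. Each step follows an arc in $J$, except possibly for jumps from some $u'_o$ to the head of $v_o$. No jump starts on a variable path, so the orbit first passes through $b_1,\dots,b_s$. A later jump would land on a variable path. The orbit would then visit one of $b_1,\dots,b_s$ a second time before returning to $b_0$, which is impossible for a permutation. Hence the orbit is a directed cycle whose arcs lie in $J$. It is good because $J$ is independent on side $1$.
\end{proof}

So $I$ has all four properties if the formula is unsatisfiable, and none of them otherwise.
\end{proof}

\begin{corollary}
Unless P${}={}$NP, there is no polynomial-time algorithm that, given a two-sided instance and $c$, finds a lottery $P$ over common independent sets such that $\vote(P,J)\ge0$ for all common independent sets $J$, and $c(P)\ge c(J)$ for all popular ones.
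\end{corollary}
\begin{proof}
Given a common independent set $I$, let $c$ be $1$ on $I$ and $-1$ elsewhere. The output is concentrated on $I$ if and only if $I$ is popular.
\end{proof}

\section{Conclusion}

Under two-sided strict preferences and arbitrary matroid constraints, every linear utility can be maximized over the fractionally popular lotteries, and one coin toss suffices. For the size objective the optimum is a maximum popular matching. Admitting fractional challengers also simplifies the structure: popularity and defendability give the same polytope of marginals, and this polytope has a small extended formulation, whereas the notions with integral challengers are coNP-complete to test.

Theorem~\ref{thm:general} only produces a local lottery, even for two sides with unequal voting weights. We do not know whether, in that case, one can efficiently find a lottery $P$ over common independent sets with $\vote(J,P)\le0$ for all common independent sets $J$. Our proofs also depend on strict preferences, and we leave the case of ties open.

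\end{document}
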